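# Partial monitoring with side information: a proof by descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartók and Szepesvári [2012] showed that, in a locally observable partial-monitoring game with side information, the regret of their algorithm CBP-Side is controlled by the confidence widths of the actions it plays, whichever estimator supplies these widths. Their proof imports a connectivity property of the cells that meet the algorithm's confidence polytope. We give a short, self-contained proof of the same theorem that needs neither a connectivity lemma nor a general-position argument. It repeats a single step: a plausible action that is not optimal has a plausible neighbor that is better, but only slightly. We also include short derivations of the resulting $\widetilde O(\sqrt T)$ bounds for linear and multinomial logistic models.

## 1 Introduction

A learner in a partial-monitoring game does not see the losses it incurs. It sees only a symbol determined by its action and a hidden outcome. A seller, for instance, learns whether a customer accepted a price, but not how much the customer would have paid. With side information, the learner is first shown a context that determines the distribution of the outcome, and it has to compete with the best action for each context.

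The main theorem of Bartók and Szepesvári [2012, Theorem 1] reduces this problem to estimation when the game is locally observable. Its statistical part is Hölder's inequality and a union bound. Its difficulty is geometric. Losses are compared only between actions with neighboring cells, so the action played must be linked to an optimal one through neighboring pairs that the algorithm has not ruled out. For this link the authors refer to an earlier paper.

The usual construction draws a segment across the cell decomposition and lists the cells it crosses. If the segment passes through a corner where several cells meet, consecutive cells in the list need not be neighbors. One must therefore either perturb the segment away from all corners, or prove separately that the cells around a corner are connected.

In this paper we show that neither is necessary. We look at one cell at a time, and leave it through any facet that blocks the way to the true outcome distribution. The action behind that facet is still plausible and has strictly smaller loss. Since progress is measured by the loss, and not by the distance traveled, corners need no separate treatment. The only fact about cells that we use is that a cell is cut out by the inequalities of its neighbors, and we prove it. Lemma 1 and the proof of Theorem 1 make up the whole argument.

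### 1.1 Related work

Cells and local observability were used by Bartók et al. [2011] to classify stochastic games. The algorithm CBP, and the construction of a path from the cells along a segment, are due to Bartók et al. [2012]. Bartók and Szepesvári [2012] added side information, and we keep the statistical part of their proof. Heuillet et al. [2024] extended this line of analysis to randomized confidence bounds and hard games. Kirschner et al. [2020, 2023] and Balagopalan et al. [2026] obtained $\widetilde O(\sqrt T)$ contextual bounds for other algorithms, under other assumptions on estimation.

That a suboptimal action has a better neighbor is well known. It is noted by Bartók et al. [2012] and quantified by Lattimore and Szepesvári [2019a]. Closest to our argument is the work of Lattimore and Szepesvári [2019b], who arrange all actions into a tree by moving to better neighbors. They connect the actions that are tied at a point by a dimension argument (their Lemma 22). What we add is a choice of the better neighbor that keeps the descent among the pairs retained by CBP-Side, with no argument about ties. This choice is the ratio test of the parametric simplex method [Gass and Saaty, 1955]. Our proof of Lemma 1 is the textbook argument that irredundant inequalities define facets [Schrijver, 1986, Chapter 8].

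## 2 Problem definition

Write $\underline n=\{1,\dots,n\}$ and let $\mathcal K_n\subset\mathbb R^n$ be the probability simplex. A game $\mathbf G=(\mathbf L,\mathbf H,\mathcal F)$ consists of a loss matrix $\mathbf L\in\mathbb R^{N\times M}$ whose entries differ by at most $1$, a feedback matrix $\mathbf H\in\Sigma^{N\times M}$, and a class $\mathcal F$ of maps from a set $\mathcal X$ to $\mathcal K_M$. The learner knows $\mathbf G$, but not the map $f\in\mathcal F$ selected by the opponent.

In round $t$ the learner is shown $x_t\in\mathcal X$, which may depend on the past, and picks an action $I_t\in\underline N$. Conditionally on everything so far, the outcome $J_t$ has distribution $f(x_t)$. The learner incurs $\mathbf L_{I_t,J_t}$ and observes only $\mathbf H_{I_t,J_t}$. With $\ell_i^\top$ denoting row $i$ of $\mathbf L$, the regret against the best map from contexts to actions is

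$$R_T=\sum_{t=1}^T\mathbf L_{I_t,J_t}-\sum_{t=1}^T\min_{i\in\underline N}\ell_i^\top f(x_t).$$

## 3 Preliminaries

For $p\in\mathcal K_M$ define the loss differences and the *gaps*

$$\Delta_{i,j}(p)=(\ell_i-\ell_j)^\top p,\qquad \Delta_i(p)=\max_j\Delta_{i,j}(p)\in[0,1].$$

Then $\Delta_i-\Delta_j=\Delta_{i,j}$ and $\mathbb E[R_T]=\sum_t\mathbb E[\Delta_{I_t}(f(x_t))]$.

The *cell* $\mathcal C_i=\{p\in\mathcal K_M:\Delta_{i,j}(p)\le0\text{ for all }j\}$ is the set on which $i$ is optimal. Like Bartók and Szepesvári [2012], we consider non-degenerate games, in which the cells are distinct and have dimension $M-1$. Actions $i$ and $j$ are *neighbors* if $\dim(\mathcal C_i\cap\mathcal C_j)=M-2$, and $\mathcal N$ denotes the set of such pairs.

**Definition 1.** *Number the symbols in row $i$ of $\mathbf H$ from $1$ to $\sigma_i$. The signal matrix $S_i\in\{0,1\}^{\sigma_i\times M}$ has a one in position $(k,l)$ exactly when $\mathbf H_{i,l}$ is symbol $k$.*

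We encode the feedback as the unit vector $Y_t=S_{I_t}e_{J_t}$, whose conditional mean is $S_{I_t}f(x_t)$.

**Definition 2.** *The game is locally observable if every $\{i,j\}\in\mathcal N$ has observer vectors $v_{i,j},v_{j,i}$ satisfying $\ell_i-\ell_j=S_i^\top v_{i,j}-S_j^\top v_{j,i}$.*

We assume local observability throughout and fix the observer vectors. Given a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, let $W_i$ be the maximum of $\|v_{i,j}\|_*$ over the neighbors $j$ of $i$ (zero if there are none).

We write $\operatorname{ri}K$ for the interior of a convex set $K$ within its affine hull. We use its two basic properties [Rockafellar, 1970, Theorems 6.1 and 6.2]. First, it is nonempty whenever $K$ is. Second, if $y\in\operatorname{ri}K$ and $p\in K$, then the half-open segment $[y,p)$ lies in $\operatorname{ri}K$.

**Lemma 1.** *$\mathcal C_i=\{p\in\mathcal K_M:\Delta_{i,j}(p)\le0\text{ for all neighbors }j\text{ of }i\}$.*

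*Proof.* Delete inequalities $\Delta_{i,j}\le0$ from the definition of $\mathcal C_i$, one at a time, until no further deletion leaves the set unchanged. It suffices to show that each remaining $j$ is a neighbor of $i$.

Deleting its inequality too gives a convex set $\mathcal D\supseteq\mathcal C_i$ that contains a point $b$ with $\Delta_{i,j}(b)>0$. Take $a\in\operatorname{ri}\mathcal C_i$. As $\mathcal C_i$ has full dimension, $a\in\operatorname{ri}\mathcal D$, and a small step from $a$ toward $b$ stays in $\mathcal C_i$, which forces $\Delta_{i,j}(a)<0$. So the hyperplane $\{\Delta_{i,j}=0\}$ crosses $[a,b)\subseteq\operatorname{ri}\mathcal D$, and its intersection with $\mathcal D$ has dimension $M-2$. This intersection consists of the points of $\mathcal C_i$ where $j$ ties with $i$, so it equals $\mathcal C_i\cap\mathcal C_j$. □

## 4 The algorithm

We recall CBP-Side. It can be run with any estimator that, given the past observations and $x_t$, returns for each action $i$ an estimate $\tilde q_i(t)$ of $S_if(x_t)$ and a width $w_i(t)\ge0$. We drop the argument $t$ when it is clear.

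**Algorithm 1** (CBP-Side, round $t$).

1. Receive $x_t$ and obtain $\tilde q_i$ and $w_i$ for every action $i$.
2. For each $\{i,j\}\in\mathcal N$ compute
$$\tilde\Delta_{i,j}=v_{i,j}^\top\tilde q_i-v_{j,i}^\top\tilde q_j,\qquad c_{i,j}=\|v_{i,j}\|_*w_i+\|v_{j,i}\|_*w_j.$$
3. Let $K_t$ be the set of $z\in\mathcal K_M$ that satisfy $\operatorname{sgn}(\tilde\Delta_{i,j})\,\Delta_{i,j}(z)\ge0$ for every $\{i,j\}\in\mathcal N$ with $|\tilde\Delta_{i,j}|\ge c_{i,j}$.
4. Let $\mathcal N(t)=\{\{i,j\}\in\mathcal N:\mathcal C_i\cap\mathcal C_j\cap\operatorname{ri}K_t\ne\emptyset\}$ and $Q=\bigcup\mathcal N(t)$.
5. Play $I_t\in\operatorname{argmax}_{i\in Q}W_iw_i$, observe $Y_t$, and update the estimator.

Call an action *plausible* if its cell meets $\operatorname{ri}K_t$. Every action in $Q$ is plausible. The original pseudocode prescribes no action when $Q$ is empty. In that case we play any plausible action, or an arbitrary action if $K_t=\emptyset$.

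The original also writes $\operatorname{int}(K_t)$ in step 4. If this is read as the interior within the affine hull of the simplex, it either equals $\operatorname{ri}K_t$ or is empty. Under either reading, Algorithm 1 agrees with the original whenever the original prescribes an action.

## 5 Analysis of CBP-Side

The following is Theorem 1 of Bartók and Szepesvári [2012], with $4(N-1)$ in place of their $4N$.

**Theorem 1.** *Suppose that $\delta_1,\dots,\delta_T\in[0,1]$ satisfy*

$$\mathbb P\big(\|\tilde q_i(t)-S_if(x_t)\|>w_i(t)\big)\le\delta_t\qquad\text{for all }i\in\underline N,\ t\le T.\tag{1}$$

*Then the regret of* CBP-Side *satisfies*

$$\mathbb E[R_T]\le\sum_{t=1}^TN\delta_t+\sum_{t=1}^T\mathbb E\big[\min\{4(N-1)W_{I_t}w_{I_t}(t),\,1\}\big].$$

*Proof.* Fix $t$, and put $p=f(x_t)$ and $\varepsilon=4W_{I_t}w_{I_t}$. With probability at least $1-N\delta_t$, all estimates are within their widths. Since gaps are at most $1$, it suffices to prove $\Delta_{I_t}(p)\le(N-1)\varepsilon$ on this event. There, Definition 2 and Hölder's inequality give

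$$|\tilde\Delta_{i,j}-\Delta_{i,j}(p)|=|v_{i,j}^\top(\tilde q_i-S_ip)-v_{j,i}^\top(\tilde q_j-S_jp)|\le c_{i,j}\tag{2}$$

for all $\{i,j\}\in\mathcal N$. In particular $p\in K_t$, so $I_t$ is plausible.

*Claim: if $i$ is plausible and $p\notin\mathcal C_i$, then some plausible $j$ has $0<\Delta_{i,j}(p)\le\varepsilon$.*

Take any $y\in\mathcal C_i\cap\operatorname{ri}K_t$, and let $z$ be the last point of the segment from $y$ to $p$ that lies in $\mathcal C_i$. Since $z\ne p$, we have $z\in\operatorname{ri}K_t$. Some neighbor $j$ of $i$ satisfies

$$\Delta_{i,j}(z)=0<\Delta_{i,j}(p),$$

because otherwise, by Lemma 1, a further small step toward $p$ would stay in $\mathcal C_i$. This has two consequences.

- We have $z\in\mathcal C_i\cap\mathcal C_j\cap\operatorname{ri}K_t$. Hence $j$ is plausible and $i,j\in Q$, and step 5 gives $c_{i,j}\le W_iw_i+W_jw_j\le\varepsilon/2$.
- A small step from $z$ away from $p$ stays in $K_t$, so $\Delta_{i,j}$ takes both signs on $K_t$. Hence step 3 imposed no constraint for this pair, and $|\tilde\Delta_{i,j}|\le c_{i,j}$.

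By (2), $\Delta_{i,j}(p)\le2c_{i,j}\le\varepsilon$, which proves the claim.

Apply the claim repeatedly, starting from $I_t$. Each application lowers the gap strictly, and by at most $\varepsilon$. No action can recur, so the gap reaches zero within $N-1$ steps. □

*Remark 1 (On corners).* The point $z$ may lie in many cells, and it may coincide with $y$. Neither matters: Lemma 1 supplies a neighbor in every case, and the gap falls even when the step has length zero.

*Remark 2 (Dispensing with the polytope).* Lemma 1 also gives the same bound for a variant that solves no linear programs during play. For neighbors $i,j$, draw an arc $i\to j$ if $\tilde\Delta_{i,j}\ge-c_{i,j}$. In place of steps 3 and 4, let $Q$ be a strongly connected component with no outgoing arc. When (2) holds, every move to a better neighbor is an arc, so the best action in $Q$ is optimal by Lemma 1. From it, $I_t$ is reached along at most $N-1$ arcs inside $Q$, and each arc raises the gap by at most $2c_{i,j}\le\varepsilon$.

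## 6 Examples

For completeness we derive the two applications considered by Bartók and Szepesvári [2012]. The techniques in this section are standard. Norms are Euclidean for vectors and spectral for matrices, and $\|a\|_V^2=a^\top Va$.

Fix an action $i$ and suppress it from the notation. In both examples the action has a feature map $\Phi:\mathcal X\to\mathbb R^{\sigma\times D}$. Let $\Phi_s=\Phi(x_s)$, let $\sum'$ range over the rounds $s<t$ with $I_s=i$, and in these rounds let $\eta_s=Y_s-S_if(x_s)$. Define

$$V_t=\mathrm{Id}+{\sum}'\Phi_s^\top\Phi_s,\qquad\xi_t={\sum}'\Phi_s^\top\eta_s,\qquad u_t=\|\Phi_tV_t^{-1/2}\|^2,\qquad\Gamma_t={\sum}'\log(1+u_s).$$

The next lemma is a version of the self-normalized bound of Abbasi-Yadkori et al. [2011]. The proof uses a recursion in the style of Dani et al. [2008]; see also Chen et al. [2026]. It relies on Hoeffding's lemma: $\mathbb E[e^X]\le e^{r^2/8}$ if $X$ has mean zero and takes values in an interval of length $r$.

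**Lemma 2.** *For each $t$, with probability at least $1-t^{-2}$, we have $\|\xi_t\|^2_{V_t^{-1}}\le2\Gamma_t+2\log t$.*

*Proof.* Let $Z_s=\|\xi_s\|^2_{V_s^{-1}}$. Both $Z_s$ and $\Gamma_s$ change only after rounds with $I_s=i$. In such a round put $a=V_{s+1}^{-1}\xi_s$ and $b=\Phi_sa$. Then

$$Z_s\ge2a^\top\xi_s-\|a\|_{V_s}^2=\|\xi_s\|^2_{V_{s+1}^{-1}}+\|b\|^2.$$

From $\Phi_s^\top\Phi_s\preceq u_sV_s$ we get $\Phi_s^\top\Phi_s\preceq\frac{u_s}{1+u_s}V_{s+1}\preceq\log(1+u_s)V_{s+1}$. Also $\|\eta_s\|^2\le2$. Expanding the square therefore gives

$$Z_{s+1}=\|\xi_s+\Phi_s^\top\eta_s\|^2_{V_{s+1}^{-1}}\le Z_s-\|b\|^2+2b^\top\eta_s+2\log(1+u_s).$$

Given everything before $J_s$ is drawn, $2b^\top\eta_s$ has mean zero and lies in an interval of length $2(\max_kb_k-\min_kb_k)\le\sqrt8\,\|b\|$. By Hoeffding's lemma, $\exp(Z_s-2\Gamma_s)$ is a supermartingale starting at $1$. Markov's inequality finishes the proof. □

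Both examples use widths $w_i(t)=\beta_t\sqrt{u_t}$. Suppose that these satisfy (1) with $\delta_t=t^{-2}$, and that every action has $\max_{t\le T}\beta_t\le\beta$ and $\Gamma_{T+1}\le\Gamma$ for deterministic $\beta$ and $\Gamma$. Let $W=\max_iW_i$. Since $\min\{u,1\}\le2\log(1+u)$, we have

$$\min\{4NW\beta\sqrt u,1\}\le(1+4NW\beta)\sqrt{2\log(1+u)}.$$

Theorem 1 and the Cauchy–Schwarz inequality now give

$$\mathbb E[R_T]\le2N+(1+4NW\beta)\sqrt{2NT\Gamma}.\tag{3}$$

### 6.1 Linear side-information, least-squares estimate

Let $\mathcal X=\mathcal K_d$ and $f(x)=Px$, where $P$ is an unknown column-stochastic $M\times d$ matrix. Stack the rows of $S_iP$ into a vector $\theta^*$ and let $\Phi(x)=\mathrm{Id}_\sigma\otimes x^\top$. Then $S_if(x)=\Phi(x)\theta^*$ and $\|\theta^*\|\le\sqrt d$.

Here $V_t=\mathrm{Id}_\sigma\otimes G_t$ with $G_t=\mathrm{Id}_d+\sum'x_sx_s^\top$, and $u_t=\|x_t\|^2_{G_t^{-1}}$. Playing $i$ in round $s$ multiplies $\det G_s$ by $1+u_s$, so $\Gamma_t=\log\det G_t\le d\log t$.

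The regularized least-squares estimate is $\tilde\theta_t=V_t^{-1}\sum'\Phi_s^\top Y_s$, and $\tilde q_i(t)=\Phi_t\tilde\theta_t$. Since $V_t(\tilde\theta_t-\theta^*)=\xi_t-\theta^*$,

$$\|\tilde q_i(t)-S_if(x_t)\|\le\sqrt{u_t}\,\big(\|\xi_t\|_{V_t^{-1}}+\sqrt d\big).$$

By Lemma 2, condition (1) holds with $\delta_t=t^{-2}$ whenever

$$\beta_t\ge\sqrt{2(d+1)\log t}+\sqrt d.\tag{4}$$

The widths of Bartók and Szepesvári [2012, Theorem 4] correspond to $\beta_t=d\big(\sqrt{(d+4)\log t}+\sigma_i\big)$, which satisfies (4).

**Theorem 2.** *With the least-squares estimate and these widths,*

$$\mathbb E[R_T]\le2N+C\,N^{3/2}d^2\sqrt T\log T,$$

*where $C$ depends only on $W$ and $\max_i\sigma_i$. If $\beta_t$ is instead chosen with equality in (4), then $d^2$ can be replaced by $d$.*

*Proof.* The case $T=1$ is trivial. For $T\ge2$, apply (3) with $\Gamma=d\log(T+1)$. □

### 6.2 Multinomial logistic regression

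Now let $S_if(x)=q^{\theta^*}(x)$ for some $\theta^*$ in a known set $\Theta$, where $q_k^\theta(x)$ is proportional to $\exp((\Phi(x)\theta)_k)$. As in the original, the features are bounded and the probabilities are bounded away from zero: $\|\Phi(x)\|\le R$ and $q_k^\theta(x)\ge\kappa>0$ for all $x$, $k$ and $\theta\in\Theta$.

Subtract from each row of $\Phi(x)$ the average of its rows. This leaves the model unchanged and does not increase $\|\Phi(x)\|$. Now $\Phi(x)\theta$ is the orthogonal projection of $\log q^\theta(x)$ onto the vectors with zero sum, so it is uniformly bounded. After projecting $\Theta$ onto the span of all feature rows and taking the closure, we may therefore assume that $\Theta$ is compact, with diameter at most $B$. We choose $R$, $\kappa$, $B$ and $D$ to serve for all actions.

Let $q=q^\theta(x)$, $q'=q^{\theta'}(x)$ and $a=\Phi(x)(\theta-\theta')$, where $\theta,\theta'\in\Theta$. The logarithm has slope between $1$ and $1/\kappa$ on $[\kappa,1]$, so

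$$a^\top(q-q')=(\log q-\log q')^\top(q-q')\ge\max\{\kappa\|a\|^2,\ \|q-q'\|^2\}.\tag{5}$$

In particular, $\|q-q'\|\le\|a\|$.

Following Filippi et al. [2010], let $g_t(\theta)=\sum'\Phi_s^\top(Y_s-q^\theta(x_s))$, let $\tilde\theta_t$ minimize $\|g_t(\theta)\|_{V_t^{-1}}$ over $\Theta$, and put $\tilde q_i(t)=q^{\tilde\theta_t}(x_t)$. This differs from the estimator of Bartók and Szepesvári [2012] in that the features are centered and the identity matrix in $V_t$ replaces their virtual data points. The widths below also differ from theirs.

Let $e=\tilde\theta_t-\theta^*$. Since $g_t(\theta^*)=\xi_t$, inequality (5) and the choice of $\tilde\theta_t$ give

$$\kappa\big(\|e\|_{V_t}^2-\|e\|^2\big)\le e^\top\big(g_t(\theta^*)-g_t(\tilde\theta_t)\big)\le2\|e\|_{V_t}\|\xi_t\|_{V_t^{-1}}.$$

As $\|e\|^2\le B\|e\|_{V_t}$, it follows that

$$\|\tilde q_i(t)-S_if(x_t)\|\le\|\Phi_te\|\le\sqrt{u_t}\,\Big(B+\frac2\kappa\|\xi_t\|_{V_t^{-1}}\Big).$$

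Playing $i$ in round $s$ multiplies $\det V_s$ by at least $1+u_s$, so $\Gamma_t\le\log\det V_t\le D\log(1+R^2t)$. By Lemma 2, condition (1) holds with $\delta_t=t^{-2}$ for

$$\beta_t=B+\frac2\kappa\sqrt{2D\log(1+R^2t)+2\log t}.$$

**Theorem 3.** *With this estimate and these widths,*

$$\mathbb E[R_T]\le2N+C'N^{3/2}D\sqrt T\log T,$$

*where $C'$ depends only on $W$, $R$, $B$ and $\kappa$.*

*Proof.* The case $T=1$ is trivial. For $T\ge2$, apply (3) with $\Gamma=D\log(1+R^2(T+1))$. □

## 7 Conclusions

We have proved the regret bound of CBP-Side for arbitrary estimators, arbitrary norms and adaptively chosen side information, using only the description of a single cell by its facets. Following the decrease of the loss removes the need to study how several cells fit together. Like the original theorem, ours concerns non-degenerate games. In degenerate games a comparison of two neighbors may need the feedback of further actions, and the algorithm has to be modified accordingly.
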